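\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\KL}{D_{\rm KL}}
\newcommand{\dd}{{\rm d}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathscr P}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}
\allowdisplaybreaks

\title{Exact Convergence Rates of KL Divergence Gradient Flow\\ toward Singular Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex functional of a probability measure has a singular minimizer, the Kullback--Leibler (KL) gradient flow and its discretizations are known to have error $O(\log t/t)$ at time $t$. We determine the rate for individual problems. For a class of objectives that includes mixture likelihoods and kernel discrepancies, we prove two-sided bounds between the error of implicit KL proximal descent and the error of a single entropy-penalized problem. We then evaluate that problem for noiseless deconvolution with a kernel of Sobolev order $\beta>d/2$. If $\beta\le2$, the error is $O(1/t)$ uniformly over \emph{all} target measures $\rho^\ast$. Up to a bounded term, the accumulated error equals half the relative entropy of $\rho^\ast$ at an explicit, spatially varying resolution. If $\rho^\ast$ has local dimension $\alpha(\theta)$, the logarithmic average of $t$ times the error converges to $\frac12\int\frac{d-\alpha}{2\beta-d+\alpha}\,\dd\rho^\ast$. This dimension law holds for all such targets if and only if $\beta\le5/2$. Both formulas also hold for entropic mirror descent and for the Richardson--Lucy algorithm.
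\end{abstract}

\tableofcontents

\section{Introduction}

Mixture estimation, deconvolution and moment matching all ask for the minimizer of a convex functional $\F$ over the set $\PP(\Theta)$ of probability measures on a parameter space $\Theta$. The KL divergence gradient flow (KLGF), or Fisher--Rao flow, solves such problems by reweighting an initial distribution $\rho_0$. Yao, Huang and Yang~\cite{yhy} studied its implicit discretization, called implicit KL proximal descent (IKLPD). If the minimizer $\rho^\ast$ has finite KL divergence from $\rho_0$, the error after $k$ steps is $O(1/k)$.

In many applications $\rho^\ast$ is singular. For a minimizer carried by a $d'$-dimensional plane in $\R^d$, the bound of~\cite{yhy} becomes $O((d-d')\log k/k)$, and the authors suggest that the rate may reflect finer features of the singularity. Chizat~\cite{chizat} had obtained $O(\log k/k)$ for the explicit scheme. These bounds do not tell us whether the logarithm is present in a given problem, whether the algorithm can be much faster, or which property of $\rho^\ast$ decides. We answer these questions with two examples in mind.

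\medskip
\noindent\textbf{Example 1 (Non-parametric maximum likelihood estimation):}
For observations $X_1,\dots,X_n$ and bounded positive likelihoods $p(X_i\,|\,\cdot)$, the non-parametric maximum likelihood estimator (NPMLE) minimizes
\[
\F(\rho)=-\frac1n\sum_{i=1}^n\log\int_\Theta p(X_i\,|\,\theta)\,\dd\rho(\theta).
\]
The minimizer is typically discrete.

\medskip
\noindent\textbf{Example 2 (Deconvolution):}
Let $\Theta=\T^d=\R^d/\mathbb Z^d$ and let $\rho^\ast$ be any probability measure. To recover $\rho^\ast$ from the blurred image $K*\rho^\ast$, one minimizes
\[
\text{(a)}\quad\F(\rho)=\tfrac12\|K*\rho-K*\rho^\ast\|_{L^2}^2
\qquad\text{or}\qquad
\text{(b)}\quad\F(\rho)=\KL(K*\rho^\ast\,\|\,K*\rho).
\]
In (a) we take $K\in L^2$. In (b) we take $K$ to be a strictly positive H\"older continuous probability density. We say that $K$ has \emph{order} $\beta>d/2$ if $|\widehat K(\xi)|\asymp(1+|\xi|)^{-\beta}$. The wrapped Laplace density on the circle has order $2$. Objective (a) is a squared maximum mean discrepancy, and the periodized exponential kernel $e^{-|\theta-\theta'|}$ corresponds to $\beta=(d+1)/2$.

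\medskip
\noindent\textbf{Our contributions.}
We first reduce the dynamics to a static problem. Let $g(t)$ be the error of the minimizer of $t\F+\KL(\cdot\,\|\,\rho_0)$. We show that the error of the algorithm and the function $g$ bound each other (Theorems~\ref{thm:flow} and~\ref{thm:main}). They therefore have the same order, over a range of rates that extends strictly beyond $1/t$. No regularity of $\rho^\ast$ is needed, and the step sizes may grow geometrically. For minimizers on a $d'$-dimensional submanifold this gives the rate $\Theta(1/t)$ under a nondegeneracy condition. In noiseless problems with smooth kernels the constant, in logarithmic average, is $(d-d')/8$ (Theorem~\ref{thm:manifold}).

We then treat arbitrary targets in Example~2. Let $r_t(\theta)$ be the radius $r$ at which $t\,r^{2\beta-d}\rho^\ast(B(\theta,r))$ reaches $1$. For $\beta\le2$ and unit step sizes, Theorem~\ref{thm:formula} gives
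\[
\F(\rho_k)\le\frac Ck,
\qquad
\sum_{j=1}^k\F(\rho_j)=\frac12\int\log\frac1{k\,r_k(\theta)^{2\beta}}\,\dd\rho^\ast(\theta)+O(1),
\]
uniformly over all $\rho^\ast\in\PP(\T^d)$. It also shows that $\rho_k$ stays within bounded KL divergence of the density proportional to $r_k^{-2\beta}$. Theorem~\ref{thm:dimension} expresses the leading constant through the local dimension of $\rho^\ast$ and identifies the kernels for which dimension alone determines it. Theorem~\ref{thm:explicit} extends these results to entropic mirror descent and to the Richardson--Lucy algorithm~\cite{richardson,lucy}.

\medskip
\noindent\textbf{More related works.}
The closest work is~\cite{chizat}. It bounds the error from above by the \emph{value} of the static problem, and it identifies the smoothing exponents $2$ and $4$ that reappear in Theorem~\ref{thm:manifold}. Its lower bounds concern particular constructed objectives and leave a logarithmic gap for multiplicative updates. The guarantees in~\cite{akl} involve the KL divergence of a comparison measure from $\rho_0$. The rates for the entropic Landweber method in~\cite{brb} assume a source condition on the log-density of the solution. Recent papers study certified computation of the Gaussian NPMLE~\cite{ps,gm}, Wasserstein--Fisher--Rao descent~\cite{wang}, and Wasserstein flows of kernel discrepancies~\cite{cccf}. We know of no earlier two-sided rate for a general singular target.

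Several ingredients have precedents. For quadratic objectives, Bregman flows are dual to gradient flows in Hilbert space~\cite{brh}, and D.~Br\'ezis~\cite{brezis} compared such flows with their resolvents. In the noiseless quadratic case, the equivalence of power-law upper bounds in continuous time can be derived from his results. Our argument also covers non-quadratic objectives, data that cannot be fitted exactly, and discrete time. It uses the averaged gradient as a dual certificate, a standard device (see, e.g.,~\cite{bach}). The radius $r_t$ is modeled on the critical radius from the theory of Schr\"odinger operators~\cite{shen}.

\section{KL Divergence Gradient Flow and Its Static Counterpart}

Let $\Theta$ be a Polish space and fix $\rho_0\in\PP(\Theta)$. For a differentiable function $R$ on a Hilbert space, write $D_R(a,b)=R(a)-R(b)-\ip{\nabla R(b)}{a-b}$.

\begin{ass}[Composite objective]\label{ass:composite}
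There are a separable Hilbert space $\HH$, bounded Borel maps $V:\Theta\to\R$ and $\Phi:\Theta\to\HH$, and a differentiable $R:\HH\to\R$ such that
\[
\F(\rho)=\int V\,\dd\rho+R(m_\rho),\qquad m_\rho=\int\Phi\,\dd\rho .
\]
For some $0<\ell\le L$ we have $\frac\ell2\|a-b\|^2\le D_R(a,b)\le\frac L2\|a-b\|^2$ for all $a,b\in\HH$. The functional $\F$ has a minimizer $\rho^\ast\in\PP(\Theta)$.
\end{ass}

Both examples are covered; see Appendix~\ref{app:examples}. The functional $\F$ itself need not be strongly convex, and $\rho^\ast$ need not be unique. We write
\[
\E(\rho)=\F(\rho)-\F(\rho^\ast),\qquad
f_\rho=V+\ip{\nabla R(m_\rho)}{\Phi},\qquad
\kappa=\frac L\ell,\qquad
\sigma=\inf_{a\ne b}\frac{D_R(a,b)}{D_R(b,a)} .
\]
Here $f_\rho$ is the first variation of $\F$, and $\sigma\in[1/\kappa,1]$ is the symmetry coefficient of~\cite{bbt}. For quadratic $R$ we have $\sigma=1$.

The KLGF is the equation $\partial_t\log\rho_t=-f_{\rho_t}+\int f_{\rho_t}\,\dd\rho_t$. IKLPD with step sizes $\tau_k>0$ is the iteration
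\begin{equation}\label{eq:iklpd}
\rho_k=\argmin_{\rho\in\PP(\Theta)}\ \tau_k\F(\rho)+\KL(\rho\,\|\,\rho_{k-1}).
\end{equation}
Their static counterpart is a single implicit step of length $t$:
\begin{equation}\label{eq:static}
G(t)=\min_{\rho\in\PP(\Theta)}\big\{t\,\E(\rho)+\KL(\rho\,\|\,\rho_0)\big\},
\qquad g(t)=\E(\pi_t),
\end{equation}
where $\pi_t$ is the unique minimizer. The function $G$ is concave, satisfies $0\le G(t)\le t\E(\rho_0)$, and has $g(t)$ as a supergradient. Hence $g$ is nonincreasing and $G(t)=\int_0^tg$.

The usual analysis gives $\int_0^T\E(\rho_t)\,\dd t\le\int_0^Tg(t)\,\dd t$. When $g(t)\asymp1/t$, every earlier time scale contributes equally to the right side, which produces the logarithm. The next theorem shows that early times can be discounted, and it supplies a converse.

\begin{theorem}\label{thm:flow}
Under Assumption~\ref{ass:composite}, the KLGF satisfies, for every $T>0$,
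\[
\int_0^Tt^\sigma\,\E(\rho_t)\,\dd t\le\int_0^Tt^\sigma g(t)\,\dd t
\qquad\text{and}\qquad
g(T)\le28\kappa\Big(\frac1T\int_0^T\sqrt{\E(\rho_t)}\,\dd t\Big)^2 .
\]
\end{theorem}

\section{Theoretical Results}

We now consider IKLPD, and afterwards two explicit schemes. Write $T_k=\tau_1+\dots+\tau_k$ and $e_k=\E(\rho_k)$. The sequence $e_k$ is nonincreasing. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Two-Sided Convergence Bounds for IKLPD}

\begin{ass}[Step sizes]\label{ass:steps}
$T_k\to\infty$, and there is $\Lambda>1$ such that $T_k\le\Lambda T_{k-1}$ for all $k\ge2$.
\end{ass}

This allows constant steps as well as the geometrically increasing steps used in the experiments of~\cite{yhy}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:composite} and~\ref{ass:steps}, for every $k\ge1$,
\begin{align}
e_k&\le\frac{(1+\sigma)\Lambda^\sigma}{T_k^{1+\sigma}}\int_0^{T_k}t^\sigma g(t)\,\dd t,\label{eq:direct}\\
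g(T_k)&\le28\kappa\Lambda^2\Big(\frac1{T_k}\sum_{j=1}^k\tau_j\sqrt{e_{j-1}}\Big)^2,\label{eq:converse}\\
\sum_{j=1}^k\tau_je_j&\le G(T_k)\le6\kappa\sum_{j=1}^k\tau_je_{j-1}.\label{eq:sandwich}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:transfer}
Suppose Assumptions~\ref{ass:composite} and~\ref{ass:steps} hold.

\noindent(1) Let $\omega:(0,\infty)\to(0,\infty)$ be nonincreasing, with $t^b\omega(t)$ nondecreasing for some $b<1+\sigma$. Then
\[
e_k\asymp\omega(T_k)\ \text{ as }k\to\infty
\quad\Longleftrightarrow\quad
g(t)\asymp\omega(t)\ \text{ as }t\to\infty .
\]
The same equivalence holds with $O(\cdot)$ or $o(\cdot)$ in place of $\asymp$.

\noindent(2) For constant step sizes, $\sum_ke_k<\infty$ if and only if some minimizer of $\F$ has finite KL divergence from $\rho_0$.
\end{corollary}

\begin{rem}
The critical exponent $b=1$ is always allowed. For quadratic $R$ the range is $b<2$, and it cannot be enlarged: on a two-point space with an interior minimizer, $e_k$ decays exponentially for constant steps while $g(t)\asymp t^{-2}$. By part~(2), a problem whose minimizers are all singular with respect to $\rho_0$ can never have a summable rate.
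\end{rem}

\begin{rem}
The logarithm cannot be removed under the hypotheses of~\cite{yhy} alone. Put $h_j=2^{-2^j}$. On $\T^d$ let $V$ be the continuous radial function that, for each $j\ge2$, equals $h_j$ on $h_j\le|\theta|\le h_{j-1}/2$. Let it be linear in $|\theta|$ between these shells and equal to $h_1$ for $|\theta|\ge h_1$. Then $V$ is Lipschitz and $\F(\rho)=\int V\,\dd\rho$ is minimized at $\delta_0$. For uniform $\rho_0$ we have $\rho_t\propto e^{-tV}$. At $t=\frac d{4h_j}\log\frac1{h_j}$ the $j$-th shell has weight of order $h_j^{3d/4}$, while the ball inside it has weight $O(h_j^d)$. So $\E(\rho_t)\gtrsim\log t/t$ along these times.
\end{rem}

\subsection{Convergence to Minimizers on Submanifolds}

Exact constants require the following condition, which holds in both parts of Example~2.

\begin{ass}[Exact fit]\label{ass:fit}
The first variation $f_{\rho^\ast}$ is constant, and there are $C,\eta>0$ such that $|D_R(m_{\rho^\ast},m_\rho)-\E(\rho)|\le C\,\E(\rho)^{1+\eta}$ for all $\rho\in\PP(\Theta)$.
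\end{ass}

In this subsection $\Theta$ is $\R^d$ or $\T^d$, the maps $V$ and $\Phi$ are $C^2$, and $\rho_0$ has a positive continuous density. The minimizer $\rho^\ast$ has a bounded density on a compact $C^1$ submanifold $M$ of dimension $d'<d$, which is a finite set when $d'=0$. Put $\delta_M(\theta)=\min\{{\rm dist}(\theta,M)^2,1\}$.

\begin{theorem}\label{thm:manifold}
Suppose Assumptions~\ref{ass:composite} and~\ref{ass:steps} hold in this setting.

\noindent(1) If $f_{\rho^\ast}-\min f_{\rho^\ast}\gtrsim\delta_M$, then $e_k\asymp T_k^{-1}$ and $\int\delta_M\,\dd\rho_k\asymp T_k^{-1}$.

\noindent(2) Suppose Assumption~\ref{ass:fit} holds, and some function $c_0+\ip w\Phi$ with $c_0\in\R$, $w\in\HH$ vanishes on $M$ and is at least $\delta_M$. Then $e_k\asymp T_k^{-1}$ and $\int\delta_M\,\dd\rho_k\asymp T_k^{-1/2}$. If the step sizes are bounded, then also
\[
\sum_{j=1}^k\tau_je_j=\frac{d-d'}8\log T_k+O(1).
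\]
\end{theorem}

\begin{rem}
Part (1) applies to a nondegenerate NPMLE. For Gaussian location mixtures on $\R$ and i.i.d.\ data with a density, nondegeneracy holds almost surely on the event $\max_i|X_i|<cn^{1/4}$~\cite[Corollary~1.5]{ps}. Part (2) applies to Example~2 with a wrapped Gaussian kernel when $M$ is finite or a coordinate subtorus, because every trigonometric polynomial then has the form $\ip w\Phi$. In particular, the reconstruction of point sources has width of exact order $T_k^{-1/4}$.
\end{rem}

\subsection{Convergence to Arbitrary Minimizers}

We now drop all structural assumptions on $\rho^\ast$. For a signed measure $\nu$ on $\T^d$, let $\|\nu\|_{-\beta}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^{-2\beta}|\widehat\nu(\xi)|^2$.

\begin{ass}[Finite order]\label{ass:order}
$\Theta=\T^d$, the density of $\rho_0$ is bounded above and away from zero, and $\E(\rho)\asymp\|\rho-\rho^\ast\|_{-\beta}^2$ on $\PP(\T^d)$ for some $\beta>d/2$.
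\end{ass}

For a kernel of order $\beta$, Example~2 satisfies Assumptions~\ref{ass:composite}, \ref{ass:fit} and~\ref{ass:order} with constants independent of $\rho^\ast$. Put $\gamma=2\beta-d>0$. For $t\ge1$ define
\begin{equation}\label{eq:radius}
r_t(\theta)=\inf\big\{r>0:\ t\,r^\gamma\rho^\ast(B(\theta,r))\ge1\big\},
\qquad
I(t)=\int\log\frac1{t\,r_t(\theta)^{2\beta}}\,\dd\rho^\ast(\theta).
\end{equation}
The quantity $1/(t\,r_t^{2\beta})$ is the threshold mass $1/(t\,r_t^\gamma)$ divided by $r_t^d$. Thus $I(t)$ is the relative entropy of $\rho^\ast$ seen at resolution $r_t(\theta)$. Let $\widehat\rho_t$ be the probability density proportional to $r_t^{-2\beta}$. Let $\nu_t$ be obtained by spreading the mass of $\rho^\ast$ at each $\theta$ over a width proportional to $r_t(\theta)$, as in~\eqref{eq:nu} below.

\begin{theorem}\label{thm:formula}
Suppose Assumptions~\ref{ass:composite}--\ref{ass:order} hold with $\beta\le2$, and let $T_k\ge1$.

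\noindent(1) We have $e_k\le C/T_k$, as well as $\KL(\rho_k\,\|\,\widehat\rho_{T_k})\le C$ and $\KL(\nu_{T_k}\,\|\,\rho_k)\le C$.

\noindent(2) If the step sizes are bounded, then
\[
\Big|\sum_{j=1}^k\tau_je_j-\frac12I(T_k)\Big|\le C .
\]
In (1) and (2), $C$ depends only on $d$, $\beta$, the step sizes and the constants in the assumptions.

\noindent(3) If $\rho^\ast(B(\theta,r))\asymp r^\alpha$ for some $\alpha<d$, uniformly over $r\le1$ and $\theta$ in the support of $\rho^\ast$, then $e_k\asymp1/T_k$.
\end{theorem}

The \emph{local dimension} of $\rho^\ast$ at $\theta$ is $\alpha(\theta)=\lim_{r\to0}\log\rho^\ast(B(\theta,r))/\log r$. Where it exists, it lies in $[0,d]$ for $\rho^\ast$-almost every $\theta$. The next theorem allows any $d$ and any $\beta>d/2$.

\begin{theorem}\label{thm:dimension}
Suppose Assumptions~\ref{ass:composite}--\ref{ass:order} hold and the step sizes are bounded. Suppose that for $\rho^\ast$-almost every $\theta$ the local dimension exists and
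\begin{equation}\label{eq:range}
\alpha(\theta)\le4-\gamma\qquad\text{or}\qquad\alpha(\theta)>d-1 .
\end{equation}
Condition~\eqref{eq:range} is automatic when $\beta\le5/2$. Then
\[
\lim_{k\to\infty}\frac1{\log T_k}\sum_{j=1}^k\tau_je_j
=\frac12\int\frac{d-\alpha(\theta)}{2\beta-d+\alpha(\theta)}\,\dd\rho^\ast(\theta).
\]
If instead $\rho^\ast$ is uniform on a coordinate subtorus of dimension $d'$ with $4-\gamma<d'\le d-1$, the limit is $(d-d')/8$, which is strictly larger than the right side. In particular, for every $\beta>5/2$ the formula fails for some $\rho^\ast$.
\end{theorem}

\begin{rem}
For Laplace deconvolution on the circle the limit is $\frac12\int\frac{1-\alpha}{3+\alpha}\,\dd\rho^\ast$. It equals $1/6$ for every purely atomic target, about $0.051$ for the middle-thirds Cantor measure, and $0$ for every absolutely continuous target. Since the integrand is nonlinear in $\alpha$, the rate depends on the distribution of the local dimension and is not determined by its mean.
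\end{rem}

\subsection{Convergence of Explicit Schemes}

Entropic mirror descent is the iteration $\rho_k\propto e^{-\tau f_{\rho_{k-1}}}\rho_{k-1}$. The Richardson--Lucy (EM) algorithm for Example~2(b) is
\[
\rho_k(\theta)=\rho_{k-1}(\theta)\int K(x-\theta)\,\frac{K*\rho^\ast(x)}{K*\rho_{k-1}(x)}\,\dd x .
\]

\begin{theorem}\label{thm:explicit}
(1) If $\tau L\sup_\theta\|\Phi(\theta)\|^2\le1$, then Corollary~\ref{cor:transfer} and Theorems~\ref{thm:manifold}--\ref{thm:dimension} hold for entropic mirror descent, with $\tau_k\equiv\tau$.

\noindent(2) In Example~2(b) with a kernel of order $\beta$, Theorems~\ref{thm:formula} and~\ref{thm:dimension} hold for the Richardson--Lucy algorithm, with $\tau_k\equiv1$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{akl} P.-C. Aubin-Frankowski, A. Korba and F. L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{NeurIPS}, 2022.
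\bibitem{bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{bbt} H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{brezis} D. Br\'ezis. Classes d'interpolation associ\'ees \`a un op\'erateur monotone. \emph{C. R. Acad. Sci. Paris} 276, 1973.
\bibitem{bg} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{brb} M. Burger, E. Resmerita and M. Benning. An entropic Landweber method for linear ill-posed problems. arXiv:1906.10032.
\bibitem{brh} M. Burger, E. Resmerita and L. He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing} 81, 2007.
\bibitem{chizat} L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. \emph{Open J. Math. Optim.} 3, 2022.
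\bibitem{cccf} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl.~1, 1984.
\bibitem{ds} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\bibitem{gm} P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{lucy} L. Lucy. An iterative technique for the rectification of observed distributions. \emph{Astron. J.} 79, 1974.
\bibitem{ps} Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.
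\bibitem{richardson} W. Richardson. Bayesian-based iterative method of image restoration. \emph{J. Opt. Soc. Am.} 62, 1972.
\bibitem{shen} Z. Shen. $L^p$ estimates for Schr\"odinger operators with certain potentials. \emph{Ann. Inst. Fourier} 45, 1995.
\bibitem{wang} X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang and J. Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428.
\bibitem{yhy} R. Yao, L. Huang and Y. Yang. Minimizing convex functionals over space of probability measures via KL divergence gradient flow. arXiv:2311.00894.
\bibitem{yomdin} Y. Yomdin. Remez-type inequality for discrete sets. \emph{Israel J. Math.} 186, 2011.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials: Appendix}\end{center}
\numberwithin{equation}{section}

\section{Background and Facts}

\subsection{Verification of the assumptions}\label{app:examples}

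For $0<c_1<c_2$, let $\chi$ equal $-\log$ on $[c_1,c_2]$, and extend it to $\R$ by its second-order Taylor polynomials at the two endpoints. Then $c_2^{-2}\le\chi''\le c_1^{-2}$.

\paragraph{Example 1.} Take $V=0$, $\Phi=(p(X_i\,|\,\cdot))_{i\le n}$ and $R(m)=\frac1n\sum_i\chi(m_i)$, with $c_2$ larger than all the likelihoods. If a coordinate of $m_\rho$ is at most $c_1$, both the original and the modified objective are at least $-\frac1n\log c_1-\frac{n-1}n\log c_2$. For small $c_1$ this exceeds $\F(\rho_0)$. So the two objectives have the same sublevel set at height $\F(\rho_0)$, and they agree on it together with their first variations. That set contains $\rho^\ast$, every $\pi_t$ and every iterate.

\paragraph{Example 2.} In (a), take $\HH=L^2$, $\Phi(\theta)=K(\cdot-\theta)$ and $R(m)=\frac12\|m-K*\rho^\ast\|^2$. The conditions on $\F$ are then immediate.

In (b), write $p=K*\rho$ and $p^\ast=K*\rho^\ast$. Take $\HH=L^2(p^\ast)$, the same $\Phi$, and $R(m)=\int\chi(m)\,p^\ast$, where $[c_1,c_2]$ contains the range of $K$. Then $f_{\rho^\ast}=-1$. By Taylor's formula, both $\E(\rho)$ and $D_R(p^\ast,p)$ are comparable to $\|p-p^\ast\|_{L^2}^2$, and both equal
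\[
\big(1+O(\|p-p^\ast\|_\infty)\big)\int\frac{(p-p^\ast)^2}{2p^\ast}.
\]
The functions $p-p^\ast$ are uniformly H\"older continuous, so $\|p-p^\ast\|_\infty$ is bounded by a constant times a positive power of $\|p-p^\ast\|_{L^2}$. This gives Assumption~\ref{ass:fit}. For a kernel of order $\beta$, Parseval's identity gives the norm equivalence in Assumption~\ref{ass:order}.

\subsection{Some standard results}

The conjugate $R^\ast$ satisfies $\frac1{2L}\|a-b\|^2\le D_{R^\ast}(a,b)\le\frac1{2\ell}\|a-b\|^2$ and $D_R(a,b)=D_{R^\ast}(\nabla R(b),\nabla R(a))$. In particular $R^\ast$ has the same symmetry coefficient $\sigma$. We also use the variational inequality
\begin{equation}\label{eq:DV}
\KL(\rho\,\|\,\rho_0)\ge\int u\,\dd\rho-\log\int e^u\,\dd\rho_0\qquad(u\text{ bounded}),
\end{equation}
and the following three facts.

\begin{enumerate}
\item[(F1)] \emph{Whitney partitions of unity}~\cite[Section~1.4]{hormander}. Let $r:\T^d\to(0,\sqrt d]$ be $1$-Lipschitz. There is a smooth partition of unity $(\zeta_i)$ with bounded overlap such that $\zeta_i$ is supported in a ball $B(\theta_i,r(\theta_i)/2)$ and $|\nabla^j\zeta_i|\le C_{d,j}\,r(\theta_i)^{-j}$.

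\item[(F2)] \emph{Polynomial approximation}~\cite{ds}, combined with Sobolev embedding. Let $\beta>d/2$, let $N\ge\beta$ be an integer, and partition $\T^d$ into cubes $Q$ of side $h$. Then
\[
\sum_Q\inf_{\deg P\le N}\|f-P\|_{L^\infty(Q)}^2\lesssim h^{2\beta-d}\|f\|_{H^\beta}^2 .
\]

\item[(F3)] \emph{Sublevel sets of polynomials}. Let $\deg P\le N$, $\max_{[0,1]^d}|P|=1$ and $0<s\le1$. The set $\{x\in[0,1]^d:|P(x)|\le s^N\}$ has volume at most $C_{d,N}\,s$~\cite{bg}. By Vitushkin's bound, a sublevel set of $|P|$ of volume $v$ is covered by $C_{d,N}(s^{1-d}+vs^{-d})$ balls of radius $s$~\cite{yomdin}. Hence the set above is covered by $O(s^{1-d})$ such balls.
\end{enumerate}

Throughout, $\psi$ is a fixed even smooth probability density supported in the unit ball. We put $\psi_s=s^{-d}\psi(\cdot/s)$ and $\varphi_s=\psi_s*\psi_s$.

\section{Concluding Discussion}

For composite objectives, the speed of KL proximal descent is governed by the entropy needed to approximate the minimizer. In deconvolution this entropy can be computed from the masses of small balls.

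Three questions remain open. First, our exact constants are logarithmic averages for noiseless objectives, and we do not prove that $T_ke_k$ itself converges. Second, we do not know whether the uniform bound $e_k\le C/T_k$ of Theorem~\ref{thm:formula} persists for $\beta>2$. Third, when $4-\gamma<\alpha\le d-1$, the subtorus example suggests that a formula must take the flatness of the target into account as well as its dimension.

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{A dual identity}

For $t>0$ and $y,m\in\HH$, define
\[
\frac{\dd\rho^{t,y}}{\dd\rho_0}=\frac{e^{-t(V+\ip y\Phi)}}{Z(t,y)},\qquad
U(t,y)=-\log Z(t,y)-tR^\ast(y)-t\F(\rho^\ast),
\]
\[
\Delta(m,y)=R(m)+R^\ast(y)-\ip ym=D_{R^\ast}(y,\nabla R(m))\ge0,
\]
where $Z(t,y)$ is the normalizing constant. The formula defines $\log(\dd\rho^{t,y}/\dd\rho_0)$ as a bounded function on all of $\Theta$, so it can be integrated against singular measures. Substituting the definitions gives, for every $\rho\in\PP(\Theta)$,
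\begin{align}
t\,\E(\rho)+\int\log\frac{\dd\rho^{t,y}}{\dd\rho_0}\,\dd\rho&=U(t,y)+t\Delta(m_\rho,y),\label{eq:id1}\\
t\,\E(\rho)+\KL(\rho\,\|\,\rho_0)&=U(t,y)+\KL(\rho\,\|\,\rho^{t,y})+t\Delta(m_\rho,y).\label{eq:id2}
\end{align}
Minimizing~\eqref{eq:id2} over $\rho$, and testing with $\rho=\rho^{t,y}$, yields
\begin{equation}\label{eq:gap}
0\le G(t)-U(t,y)\le t\Delta(m_{\rho^{t,y}},y).
\end{equation}

The function $U(t,\cdot)$ is differentiable and strongly concave, so it has a maximizer $y$. At that point $y=\nabla R(m_{\rho^{t,y}})$, and~\eqref{eq:id2} shows that $\rho^{t,y}$ is the unique minimizer in~\eqref{eq:static}. Applying this with $\rho_{k-1}$ in place of $\rho_0$ shows that~\eqref{eq:iklpd} has a unique solution, and that
\begin{equation}\label{eq:foc}
\rho_k\propto e^{-\tau_kf_{\rho_k}}\rho_{k-1}.
\end{equation}

Put $m^\ast=m_{\rho^\ast}$ and $y^\ast=\nabla R(m^\ast)$. We have
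\begin{equation}\label{eq:split}
\E(\rho)=\int f_{\rho^\ast}\,\dd(\rho-\rho^\ast)+D_R(m_\rho,m^\ast),
\end{equation}
and the integral is nonnegative because $\rho^\ast$ is optimal. Consequently
\begin{equation}\label{eq:grad}
\|\nabla R(m_\rho)-y^\ast\|\le\sqrt{2L\,\E(\rho)},\qquad D_R(m^\ast,m_\rho)\le\kappa\,\E(\rho).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:flow}}

Let $y_t=\nabla R(m_{\rho_t})$ and $\bar y_t=\frac1t\int_0^ty_s\,\dd s$. The flow is equivalent to $\rho_t=\rho^{t,\bar y_t}$. This is a globally Lipschitz differential equation for $t\bar y_t\in\HH$, so the flow exists for all times. Also $\frac{\dd}{\dd t}\E(\rho_t)=-{\rm Var}_{\rho_t}(f_{\rho_t})\le0$.

Put $U_t=U(t,\bar y_t)$ and $E_t=G(t)-U_t$. Using $\ip{y_t}{m_{\rho_t}}=R(m_{\rho_t})+R^\ast(y_t)$, we compute
\begin{align*}
\dot U_t&=\int V\,\dd\rho_t+\ip{y_t}{m_{\rho_t}}-R^\ast(\bar y_t)-\ip{\nabla R^\ast(\bar y_t)}{y_t-\bar y_t}-\F(\rho^\ast)\\
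&=\E(\rho_t)+D_{R^\ast}(y_t,\bar y_t).
\end{align*}
By~\eqref{eq:gap}, $0\le E_t\le tD_{R^\ast}(\bar y_t,y_t)\le\frac t\sigma D_{R^\ast}(y_t,\bar y_t)$. Therefore, for almost every $t$,
\[
\dot E_t\le g(t)-\E(\rho_t)-\frac\sigma tE_t .
\]
Multiplying by $t^\sigma$ and integrating proves the first inequality.

For the second, let $a(t)=\big(\frac1t\int_0^t\sqrt{\E(\rho_s)}\,\dd s\big)^2$, so that $a(t)\ge\E(\rho_t)$. By~\eqref{eq:grad}, both $y_t$ and $\bar y_t$ lie within $\sqrt{2La(t)}$ of $y^\ast$. Hence $\dot U_t\le5\kappa a(t)$ and $E_t\le4\kappa ta(t)$. Since $a(t)\le4a(T)$ on $[T/2,T]$,
\[
\frac T2g(T)\le G(T)-G(T/2)\le U_T-U_{T/2}+E_T\le14\kappa Ta(T).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Write $m_k=m_{\rho_k}$, $y_k=\nabla R(m_k)$ and $\bar y_k=T_k^{-1}\sum_{j=1}^k\tau_jy_j$. By~\eqref{eq:foc}, $\rho_k=\rho^{T_k,\bar y_k}$. Put
\[
U_k=U(T_k,\bar y_k),\quad E_k=G(T_k)-U_k,\quad
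S_k=\int\log\frac{\dd\rho_k}{\dd\rho_0}\,\dd\rho^\ast,\quad
a_k=\Big(\frac1{T_k}\sum_{j=1}^k\tau_j\sqrt{e_{j-1}}\Big)^2 .
\]

\paragraph{Proof of~\eqref{eq:direct}.} Let $k\ge2$ and $\lambda_k=T_k/T_{k-1}$. Apply~\eqref{eq:id2} to $\rho=\rho_k$ at $(T_k,\bar y_k)$ and at $(T_{k-1},\bar y_{k-1})$, and subtract:
\begin{equation}\label{eq:increment}
U_k-U_{k-1}=\tau_ke_k+\KL(\rho_k\,\|\,\rho_{k-1})+T_{k-1}\Delta(m_k,\bar y_{k-1})-T_k\Delta(m_k,\bar y_k).
\end{equation}
For $y\in\HH$ let $\Psi_y(z)=D_{R^\ast}(y+z,y)$. Then
\[
s\frac{\dd}{\dd s}\Psi_y(sz)=D_{R^\ast}(y+sz,y)+D_{R^\ast}(y,y+sz)\ge(1+\sigma)\Psi_y(sz),
\]
so $\Psi_y(\lambda z)\ge\lambda^{1+\sigma}\Psi_y(z)$ for $\lambda\ge1$. Whenever $T_k\bar y_k=T_{k-1}\bar y_{k-1}+\tau_ky$, we have $\bar y_{k-1}-y=\lambda_k(\bar y_k-y)$, and hence
\begin{equation}\label{eq:homog}
T_{k-1}\Psi_y(\bar y_{k-1}-y)-T_k\Psi_y(\bar y_k-y)\ge(\lambda_k^\sigma-1)\,T_k\Psi_y(\bar y_k-y).
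\end{equation}
Take $y=y_k$, for which $\Delta(m_k,\cdot)=\Psi_{y}(\cdot-y)$. By~\eqref{eq:gap}, $T_k\Psi_y(\bar y_k-y)\ge E_k\ge0$. So~\eqref{eq:increment} gives
\begin{equation}\label{eq:key}
U_k-U_{k-1}\ge\tau_ke_k+(\lambda_k^\sigma-1)E_k .
\end{equation}
Since $E_k-E_{k-1}=\int_{T_{k-1}}^{T_k}g-(U_k-U_{k-1})$, this is equivalent to
\[
T_k^\sigma E_k+T_{k-1}^\sigma\tau_ke_k\le T_{k-1}^\sigma E_{k-1}+T_{k-1}^\sigma\int_{T_{k-1}}^{T_k}g(t)\,\dd t .
\]
We have $E_1=0$ because $\bar y_1=y_1$. Summing gives $\sum_{j=2}^kT_{j-1}^\sigma\tau_je_j\le\int_{T_1}^{T_k}t^\sigma g(t)\,\dd t$. Moreover $e_1=g(T_1)\le g(t)$ for $t\le T_1$. Thus
\[
e_k\int_0^{T_k}t^\sigma\dd t
\le e_1\int_0^{T_1}t^\sigma\dd t+\Lambda^\sigma\sum_{j=2}^kT_{j-1}^\sigma\tau_je_j
\le\Lambda^\sigma\int_0^{T_k}t^\sigma g(t)\,\dd t,
\]
which is~\eqref{eq:direct}.

\paragraph{Proof of~\eqref{eq:sandwich}.} The lower bound follows from~\eqref{eq:key}, together with $U_1=G(T_1)\ge\tau_1e_1$ and $U_k\le G(T_k)$.

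For the upper bound, \eqref{eq:grad} shows that $y_k$ and $\bar y_k$ lie within $\sqrt{2La_k}$ of $y^\ast$. So $\Delta(m_k,\bar y_k)\le4\kappa a_k$ and $\Delta(m^\ast,\bar y_k)\le\kappa a_k$. Using~\eqref{eq:gap}, then~\eqref{eq:id1} at $\rho^\ast$, then~\eqref{eq:id2} at $\rho_k$, we obtain
\begin{equation}\label{eq:three}
0\le E_k\le4\kappa T_ka_k,\qquad
0\le S_k-U_k\le\kappa T_ka_k,\qquad
\KL(\rho_k\,\|\,\rho_0)\le G(T_k)+4\kappa T_ka_k .
\end{equation}
By~\eqref{eq:foc}, $\log(\dd\rho_k/\dd\rho_{k-1})$ equals $-\tau_kf_{\rho_k}$ plus a constant. Integrating it against $\rho^\ast-\rho_k$ gives
\begin{equation}\label{eq:S}
S_k-S_{k-1}=\KL(\rho_k\,\|\,\rho_{k-1})+\tau_k\big(e_k+D_R(m^\ast,m_k)\big).
\end{equation}
The definition~\eqref{eq:iklpd} implies $\KL(\rho_k\,\|\,\rho_{k-1})\le\tau_k(e_{k-1}-e_k)$. With~\eqref{eq:grad}, this yields $S_k-S_{k-1}\le2\kappa\tau_ke_{k-1}$. By Cauchy--Schwarz, $T_ka_k\le\sum_{j\le k}\tau_je_{j-1}$. The upper bound now follows from $G(T_k)\le S_k+4\kappa T_ka_k$.

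\paragraph{Proof of~\eqref{eq:converse}.} Let $l\ge0$ be the largest index with $T_l\le T_k/2$. If $l=0$, then $a_k\ge e_0/4\ge g(T_k)/4$, and we are done. Otherwise $T_l\ge T_k/(2\Lambda)$. Since $T_j^2a_j$ is nondecreasing, $e_l\le a_l\le4\Lambda^2a_k$. By~\eqref{eq:three},
\[
\frac{T_k}2g(T_k)\le G(T_k)-G(T_l)\le(S_k-S_l)+4\kappa T_ka_k+\kappa T_la_l
\le14\kappa\Lambda^2T_ka_k,
\]
where we used $S_k-S_l\le2\kappa T_ke_l$.\qed

\subsection{Proof of Corollary~\ref{cor:transfer}}

(1) Let $\bar e(t)=e_{j-1}$ for $t\in(T_{j-1},T_j]$. By Assumption~\ref{ass:steps}, $\omega$ varies by a bounded factor on each such interval with $j\ge2$. It therefore suffices to compare $\bar e$ with $g$. For $t>T_1$, Theorem~\ref{thm:main} gives
\[
\bar e(t)\lesssim\int_0^1u^\sigma g(ut)\,\dd u,\qquad
\sqrt{g(t)}\lesssim\int_0^1\sqrt{\bar e(ut)}\,\dd u .
\]
We have $\omega(ut)\le u^{-b}\omega(t)$, and both $u^{\sigma-b}$ and $u^{-b/2}$ are integrable on $(0,1)$. This proves the statement for $O(\cdot)$. Dominated convergence gives it for $o(\cdot)$.

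Suppose $g\asymp\omega$, so that $\bar e\lesssim\omega$. Splitting the second integral at $u=\varepsilon$ gives
\[
\sqrt{\omega(t)}\lesssim\varepsilon^{1-b/2}\sqrt{\omega(t)}+\sqrt{\bar e(\varepsilon t)}.
\]
For a small fixed $\varepsilon$ we get $\bar e(\varepsilon t)\gtrsim\omega(t)\ge\varepsilon^b\omega(\varepsilon t)$. The reverse implication follows by splitting the first integral in the same way.

(2) By~\eqref{eq:sandwich}, $\sum_ke_k<\infty$ exactly when $G$ is bounded. If a minimizer has finite KL divergence from $\rho_0$, that divergence bounds $G$. Conversely, suppose $G$ is bounded. Then $\E(\pi_t)\to0$, and the densities $\dd\pi_t/\dd\rho_0$ are uniformly integrable. They converge weakly in $L^1(\rho_0)$ along some sequence $t\to\infty$. Both $\E$ and $\KL(\cdot\,\|\,\rho_0)$ are convex and lower semicontinuous in $L^1(\rho_0)$. So the limit is a minimizer with finite KL divergence.\qed

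\subsection{Proof of Theorem~\ref{thm:manifold}}

The following lemma converts estimates of $G$ into statements about the iterates. It is proved in Appendix~\ref{app:lemmas}.

\begin{lemmaA}\label{lem:convert}
Suppose Assumptions~\ref{ass:composite} and~\ref{ass:steps} hold.

\noindent(1) If $G(2t)-G(t)=O(1)$, then $T_ke_k\le T_ka_k=O(1)$. If $G(2t)-G(t)=o(\log t)$, then $T_ka_k=o(\log T_k)$.

\noindent(2) If $G(t)=c\log t+O(1)$ with $c>0$, then $e_k\asymp1/T_k$.

\noindent(3) If Assumption~\ref{ass:fit} holds, the step sizes are bounded and $G(t)=O(\log t)$, then
\[
2\sum_{j=1}^k\tau_je_j=G(T_k)+O(1+T_ka_k).
\]
\end{lemmaA}

Let $q=2$ in case (1) and $q=4$ in case (2). We claim that, for small $h$ and all $\rho$,
\begin{equation}\label{eq:growth}
\E(\rho^\ast*\varphi_h)\lesssim h^q,\qquad\E(\rho)\gtrsim\Big(\int\delta_M\,\dd\rho\Big)^{q/2}.
\end{equation}
Since $\varphi_h$ is even and $V,\Phi$ are $C^2$, smoothing $\rho^\ast$ changes $\int f_{\rho^\ast}\,\dd\rho$ and $m_\rho$ by $O(h^2)$. The first bound then follows from~\eqref{eq:split}, whose integral vanishes in case (2). In case (1), the second bound follows from~\eqref{eq:split}, because optimality gives $\int f_{\rho^\ast}\,\dd\rho^\ast=\min f_{\rho^\ast}$. In case (2), it follows from $\int\delta_M\,\dd\rho\le\ip w{m_\rho-m^\ast}\lesssim\sqrt{\E(\rho)}$.

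The density of $\rho^\ast*\varphi_h$ is $O(h^{d'-d})$ and is supported in a fixed compact set. Testing~\eqref{eq:static} with it at $h\asymp t^{-1/q}$ gives $G(t)\le\frac{d-d'}q\log t+C$.

Next, $\rho_0({\rm dist}(\cdot,M)\le h)\lesssim h^{d-d'}$, so $\int e^{-s\delta_M}\dd\rho_0\lesssim s^{-(d-d')/2}$ for $s>0$. By~\eqref{eq:DV},
\begin{equation}\label{eq:tube}
\KL(\rho\,\|\,\rho_0)\ge\frac{d-d'}2\log s-s\int\delta_M\,\dd\rho-C .
\end{equation}
Since $x^{q/2}\ge x-1$ for $x\ge0$, \eqref{eq:growth} gives $t\E(\rho)\ge c\,t^{2/q}\int\delta_M\,\dd\rho-c$ for some $c>0$. Adding~\eqref{eq:tube} with $s=c\,t^{2/q}$ gives the matching lower bound. Hence
\[
G(t)=\frac{d-d'}q\log t+O(1).
\]
Lemma~\ref{lem:convert} now gives all the claims about $e_k$, and also $T_ka_k=O(1)$.

The bound $\int\delta_M\,\dd\rho_k\lesssim T_k^{-2/q}$ follows from~\eqref{eq:growth}. For the reverse bound, apply~\eqref{eq:tube} to $\rho_k$ with $s=1/\int\delta_M\,\dd\rho_k$. By~\eqref{eq:three} the left side is at most $\frac{d-d'}q\log T_k+C$, so $s\lesssim T_k^{2/q}$.\qed

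\subsection{Proof of Theorem~\ref{thm:formula}}

Fix $t\ge1$ and write $r=r_t$. The function $s\mapsto s^\gamma\rho^\ast(B(\theta,s))$ is nondecreasing, and $B(\theta,s)\subset B(\theta',s+|\theta-\theta'|)$. It follows from~\eqref{eq:radius} that $r$ is $1$-Lipschitz and that
\begin{equation}\label{eq:rprops}
t^{-1/\gamma}\le r\le\sqrt d,\qquad
r_{2t}\ge2^{-1/\gamma}r_t,\qquad
\rho^\ast\big(B(\theta,r(\theta)/2)\big)\le\frac{2^\gamma}{t\,r(\theta)^\gamma}.
\end{equation}
Let $s(\theta)$ be the largest power of $2$ not exceeding $r(\theta)/(16\sqrt d)$, and define
\begin{equation}\label{eq:nu}
\nu_t(x)=\int\varphi_{s(\theta)}(x-\theta)\,\dd\rho^\ast(\theta),\qquad u_t=-\log(t\,r^{2\beta}).
\end{equation}
Thus $I(t)=\int u_t\,\dd\rho^\ast$. We need two lemmas, proved in Appendix~\ref{app:lemmas}. Their constants depend only on $d$ and $\beta$.

\begin{lemmaA}\label{lem:test}
For every $\beta>d/2$ we have $\int e^{u_t}\,\dd\theta\le C$. Moreover, for all $\rho\in\PP(\T^d)$,
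\[
\int u_t\,\dd\rho\ge I(t)-C-C\sqrt t\,\|\rho-\rho^\ast\|_{-\beta}.
\]
\end{lemmaA}

\begin{lemmaA}\label{lem:smooth}
For $d/2<\beta\le2$ we have $\int\nu_t\log\nu_t\le I(t)+C$ and $\|\nu_t-\rho^\ast\|_{-\beta}^2\le C/t$.
\end{lemmaA}

Lemma~\ref{lem:test}, inequality~\eqref{eq:DV} and Assumption~\ref{ass:order} give $\KL(\rho\,\|\,\rho_0)\ge I(t)-C-C\sqrt{t\E(\rho)}$. Adding $t\E(\rho)$ and minimizing, we get
\begin{equation}\label{eq:lower}
G(t)\ge I(t)-C\qquad\text{for every }\beta>d/2 .
\end{equation}
For $\beta\le2$, Lemma~\ref{lem:smooth} gives $G(t)\le t\E(\nu_t)+\KL(\nu_t\,\|\,\rho_0)\le I(t)+C$. Hence $|G(t)-I(t)|\le C$.

By~\eqref{eq:rprops}, $I(t)\le\frac d\gamma\log t$ and $I(2t)-I(t)\le\frac d\gamma\log2$. Also $e_0\lesssim1$, because $\beta>d/2$. Lemma~\ref{lem:convert} therefore gives $T_ke_k\le T_ka_k\le C$ and part (2) of the theorem. None of the constants involved depends otherwise on $\rho^\ast$.

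Now take $t=T_k$. By~\eqref{eq:three} and Lemma~\ref{lem:test},
\[
\KL(\rho_k\,\|\,\widehat\rho_t)\le\KL(\rho_k\,\|\,\rho_0)+C-\int u_t\,\dd\rho_k+\log\int e^{u_t}\,\dd\theta\le C .
\]
By~\eqref{eq:id2}, \eqref{eq:three} and Lemma~\ref{lem:smooth},
\[
\KL(\nu_t\,\|\,\rho_k)\le t\E(\nu_t)+\KL(\nu_t\,\|\,\rho_0)-G(t)+E_k\le C .
\]
This proves part (1). In part (3) we have $r_t\asymp t^{-1/(\gamma+\alpha)}$ on the support of $\rho^\ast$. So $G(t)=\frac{d-\alpha}{\gamma+\alpha}\log t+O(1)$, and Lemma~\ref{lem:convert}(2) applies.\qed

\subsection{Proof of Theorem~\ref{thm:dimension}}

Let $c^\ast=\int\frac{d-\alpha}{\gamma+\alpha}\,\dd\rho^\ast$. By parts (1) and (3) of Lemma~\ref{lem:convert}, it suffices to show that $G(t)/\log t\to c^\ast$.

\paragraph{Lower bound.} Where the local dimension exists, $\log r_t(\theta)/\log t\to-1/(\gamma+\alpha(\theta))$. By~\eqref{eq:rprops} and dominated convergence, $I(t)/\log t\to c^\ast$. Now apply~\eqref{eq:lower}.

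\paragraph{Upper bound.} We split $\rho^\ast$ into pieces of nearly constant dimension. Pieces of low dimension are smoothed by convolution, and pieces of high dimension are replaced by densities with the same local moments. The two tools are proved in Appendix~\ref{app:lemmas}.

\begin{lemmaA}\label{lem:thin}
Let $\mu$ be a measure on $\T^d$ of mass at most $1$. Suppose $\mu(B(\theta,s))\le As^a$ for all $\theta$ and $s\le1$, where $a>-\gamma$ and $\gamma+a\ne4$. Then, for $h\le1/4$,
\[
\|\mu*\varphi_h\|_\infty\lesssim Ah^{a-d},\qquad
\|\mu*\varphi_h-\mu\|_{-\beta}^2\lesssim Ah^{\min\{\gamma+a,\,4\}} .
\]
\end{lemmaA}

\begin{lemmaA}\label{lem:thick}
Let $\mu$ be a probability measure on $[0,1]^d$. Suppose $\mu(B(x,s))\le As^{d-1+\delta}$ for all $x$ and $s\le1$, where $A\ge1$ and $\delta>0$. For every integer $N\ge1$ there is a probability density on $[0,1]^d$ that has the same moments as $\mu$ up to degree $N$ and is bounded by $C_{d,N,\delta}\,A^{N(d+1)/\delta}$.
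\end{lemmaA}

Say that a family of measures $(\mu_t)$ has \emph{cost} $c$ if, for all large $t$, there is a nonnegative density $\widetilde\mu_t$ with the same mass as $\mu_t$ such that
\[
\|\widetilde\mu_t\|_\infty\lesssim t^c,\qquad\|\widetilde\mu_t-\mu_t\|_{-\beta}^2\lesssim1/t .
\]
Suppose $\rho^\ast=\sum_i\mu_{i,t}$ is a sum of a fixed number of families with costs $c_i$. Test~\eqref{eq:static} with $\sum_i\widetilde\mu_{i,t}$. The triangle inequality and the convexity of the KL divergence give
\begin{equation}\label{eq:cost}
G(t)\le\sum_i\mu_{i,t}(\T^d)\,c_i\log t+O(1).
\end{equation}
If the hypothesis of Lemma~\ref{lem:thin} holds with $a<4-\gamma$ and a fixed $A$, then the choice $h=t^{-1/(\gamma+a)}$ gives cost $(d-a)/(\gamma+a)$. For $a<0$ the hypothesis always holds with $A=1$. Fixing some $a\in(-\gamma,\min\{0,4-\gamma\})$, we see that every family of mass at most $1$ has a cost $\bar c=\bar c(d,\beta)<\infty$.

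Fix $\delta>0$ and $0<\varepsilon<\min\{\delta/2,\gamma\}$. Set aside the points with $d-1<\alpha<d-1+2\delta$. After setting aside a further set of $\rho^\ast$-mass at most $\varepsilon$, we can split the rest into finitely many Borel sets with the following property. For each such set $Y$ there are $a\in[-\varepsilon/2,d)$ and $s_0>0$ such that
\begin{equation}\label{eq:egorov}
s^{a+2\varepsilon}\le\rho^\ast(B(\theta,s))\le s^a\qquad(\theta\in Y,\ s\le s_0).
\end{equation}
To obtain them, group the points with $\alpha\in[i\varepsilon,(i+1)\varepsilon)$, put $a=(i-\frac12)\varepsilon$, and take $s_0$ small. By~\eqref{eq:range}, either $a<4-\gamma$ or $a\ge d-1+\delta$. The restriction $\mu=\rho^\ast|_Y$ satisfies $\mu(B(\theta,s))\lesssim s^a$ for all $\theta$ and $s\le1$. So if $a<4-\gamma$, it has cost $(d-a)/(\gamma+a)$.

Suppose $a\ge d-1+\delta$. Partition $\T^d$ into cubes $Q$ of side $h\asymp t^{-1/(\gamma+a)}$. By the lower bound in~\eqref{eq:egorov}, only $O(h^{-a-2\varepsilon})$ cubes meet $Y$. The cubes with $\mu(Q)<h^{a+3\varepsilon}$ thus carry total $\mu$-mass $O(h^\varepsilon)$, and we set this mass aside too.

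On each remaining cube, the normalized and rescaled measure $\mu|_Q$ satisfies the hypothesis of Lemma~\ref{lem:thick} with $A\lesssim h^{-3\varepsilon}$. Take $N=\lceil\beta\rceil$ and $C_\delta=3N(d+1)/\delta$. Scaling back, we obtain a density on $Q$ that is $O(h^{a-d-C_\delta\varepsilon})$ and has the same moments as $\mu|_Q$ up to degree $N$. Replacing each $\mu|_Q$ by this density changes the integral of a smooth function $f$ by at most
\[
2\sum_Q\mu(Q)\inf_{\deg P\le N}\|f-P\|_{L^\infty(Q)}
\lesssim\Big(\sum_Q\mu(Q)^2\Big)^{1/2}h^{\gamma/2}\|f\|_{H^\beta}
\lesssim h^{(\gamma+a)/2}\|f\|_{H^\beta},
\]
by (F2). So this part of $\mu$ has cost $(d-a+C_\delta\varepsilon)/(\gamma+a)$.

Everything set aside has cost $\bar c$ and mass at most $\rho^\ast(d-1<\alpha<d-1+2\delta)+\varepsilon+o(1)$. Apply~\eqref{eq:cost}, and let $t\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. This gives $\limsup G(t)/\log t\le c^\ast$.

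\paragraph{The subtorus.} Let $\rho^\ast$ be uniform on $M=\T^{d'}\times\{0\}$ with $\gamma+d'>4$. Lemma~\ref{lem:thin} gives $\E(\rho^\ast*\varphi_h)\lesssim h^4$. Integrating the smooth function $\sum_{i>d'}\sin^2(\pi\theta_i)$ against $\rho-\rho^\ast$ gives $\int\delta_M\,\dd\rho\lesssim\sqrt{\E(\rho)}$. Thus~\eqref{eq:growth} holds with $q=4$, and the rest of the proof of Theorem~\ref{thm:manifold} gives the limit $(d-d')/8$. The choice $d'=d-1$ is allowed exactly when $2\beta-1>4$.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

The proofs of Corollary~\ref{cor:transfer}, Lemma~\ref{lem:convert} and Theorems~\ref{thm:manifold}--\ref{thm:dimension} use the algorithm only through the monotonicity of $e_k$, the representation $\rho_k=\rho^{T_k,\bar y_k}$, Theorem~\ref{thm:main}, and~\eqref{eq:three}--\eqref{eq:S}. We establish substitutes for these. Write $J_k=\KL(\rho_{k-1}\,\|\,\rho_k)$.

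\paragraph{Mirror descent.} Here $\rho_k=\rho^{T_k,\bar y_k}$ with $\bar y_k=\frac1k\sum_{j=0}^{k-1}y_j$. We have
\[
\tau\int f_{\rho_{k-1}}\,\dd(\rho_{k-1}-\rho_k)=J_k+\KL(\rho_k\,\|\,\rho_{k-1}).
\]
Pinsker's inequality and the step size condition give $\tau D_R(m_k,m_{k-1})\le\KL(\rho_k\,\|\,\rho_{k-1})$. Hence $\tau(e_{k-1}-e_k)\ge J_k$. So $e_k$ is nonincreasing, $\sum_kJ_k\le\tau e_0$, and~\eqref{eq:three} holds as before. Identity~\eqref{eq:S} becomes
\begin{equation}\label{eq:Sexp}
S_k-S_{k-1}=\tau\big(e_{k-1}+D_R(m^\ast,m_{k-1})\big)-J_k .
\end{equation}
This is at most $2\kappa\tau e_{k-1}$, so~\eqref{eq:converse} and the upper bound in~\eqref{eq:sandwich} follow as before.

For $k\ge2$, applying~\eqref{eq:id2} to $\rho=\rho_{k-1}$ gives
\begin{equation}\label{eq:incexp}
\begin{aligned}
U_k-U_{k-1}&=\tau e_{k-1}-J_k+T_{k-1}\Delta(m_{k-1},\bar y_{k-1})-T_k\Delta(m_{k-1},\bar y_k),\\
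E_k&\le J_k+T_k\Delta(m_{k-1},\bar y_k).
\end{aligned}
\end{equation}
In the same way $U_1=\tau e_0-J_1$ and $E_1\le J_1$. By~\eqref{eq:homog} with $y=y_{k-1}$,
\[
U_k-U_{k-1}\ge\tau e_k+(\lambda_k^\sigma-1)\max\{E_k-J_k,0\}.
\]
This gives the lower bound in~\eqref{eq:sandwich}. In the summation that follows~\eqref{eq:key}, it adds the term $\sum_j(T_j^\sigma-T_{j-1}^\sigma)J_j\le\tau^{1+\sigma}e_0$. Hence~\eqref{eq:direct} holds with an extra term $O(e_0k^{-1-\sigma})$, which is $o(\omega(T_k))$ for every $\omega$ allowed in Corollary~\ref{cor:transfer}. Since $\sum_kJ_k\le\tau e_0$, identity~\eqref{eq:Sexp} can replace~\eqref{eq:S} in Lemma~\ref{lem:convert}(3). This proves part (1).

\paragraph{Richardson--Lucy.} Write $\rho_{j+1}=(1+v_j)\rho_j$, where $v_j=-1-f_{\rho_j}=-\ip{y_j-y^\ast}\Phi$. The factor $1+v_j$ is bounded above and away from zero, uniformly in $j$ and $\rho^\ast$. We use two classical consequences of Jensen's inequality~\cite{ct}. If $\nu'$ denotes the Richardson--Lucy update of a density $\nu$, they read
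\[
e_{k-1}-e_k\ge\KL(\rho_k\,\|\,\rho_{k-1}),\qquad
\int\log\frac{\rho_k}{\rho_{k-1}}\,\dd\nu'\ge e_{k-1}-\E(\nu).
\]
The first shows that $e_k$ is nonincreasing. It also gives $J_k\lesssim e_{k-1}-e_k$, because the two KL divergences are comparable for bounded density ratios.

Summing the second gives $e_k\le\E(\nu)+\KL(\nu'\,\|\,\rho_0)/k$. Take $\nu=\rho^\ast*\varphi_h$, with $h$ a suitable negative power of $k$, and use $\nu'\lesssim\nu$ and Lemma~\ref{lem:thin} with $a<0$. This gives $e_k\lesssim\log(k+2)/(k+1)$, uniformly in $\rho^\ast$. Summation by parts then yields
\begin{equation}\label{eq:summable}
\sum_{k\ge1}\Big(\sqrt k\,(J_k+e_{k-1}^2)+e_{k-1}^{3/2}+e_{k-1}^{1+\eta}\Big)\le C .
\end{equation}

Since $K$ has order $\beta$, the map $y\mapsto\ip y{\Phi(\cdot)}$ is an isomorphism from $\HH$ onto $H^\beta$. In particular $\|v_j\|_{H^\beta}\lesssim\sqrt{e_j}$. For $\beta>d/2$, the space $H^\beta$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets. The function $(v-\log(1+v))/v^2$ is smooth on $(-1,\infty)$. Therefore
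\[
v_j-\log(1+v_j)=\ip{z_j}\Phi\quad\text{for some }z_j\in\HH\text{ with }\|z_j\|\lesssim e_j .
\]
Thus $\rho_k=\rho^{k,\bar y_k}$ with $\bar y_k=\frac1k\sum_{j<k}(y_j+z_j)$, and~\eqref{eq:three} holds with larger constants.

We have $\ip{z_{k-1}}{m_{k-1}}=J_k$, so $\ip{z_{k-1}}{m^\ast}=J_k+O(e_{k-1}^{3/2})$. Hence~\eqref{eq:Sexp} holds with $\tau=1$, up to an error $O(e_{k-1}^{3/2})$. Together with~\eqref{eq:summable}, this gives Lemma~\ref{lem:convert}(3), and~\eqref{eq:converse} with a larger constant.

It remains to replace~\eqref{eq:direct}. The relations~\eqref{eq:incexp} still hold. Put $y=y_{k-1}+z_{k-1}$. The functions $\Delta(m_{k-1},\cdot)$ and $\Psi_y(\cdot-y)$ differ by an affine function, whose value at $y$ is $\Delta(m_{k-1},y)=O(e_{k-1}^2)$. Since $k\bar y_k=(k-1)\bar y_{k-1}+y$, inequality~\eqref{eq:homog} gives
\[
U_k-U_{k-1}\ge e_{k-1}-J_k-Ce_{k-1}^2+(\lambda_k^\sigma-1)\,k\,\Psi_y(\bar y_k-y).
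\]
The quadratic bounds on $D_{R^\ast}$ and the second line of~\eqref{eq:incexp} give
\[
E_k\le J_k+2\kappa k\,\Psi_y(\bar y_k-y)+Cke_{k-1}^2 .
\]
Let $\sigma'=\sigma/(2\kappa)\le1/2$. Then $\lambda_k^{\sigma'}-1\le(\lambda_k^\sigma-1)/(2\kappa)$ and $(\lambda_k^\sigma-1)k\le2$. Therefore
\[
U_k-U_{k-1}\ge e_k+(\lambda_k^{\sigma'}-1)E_k-C(J_k+e_{k-1}^2).
\]
Sum as after~\eqref{eq:key}, using $E_1\le C$ and~\eqref{eq:summable}. We obtain
\[
e_k\lesssim k^{-1-\sigma'}\Big(1+\int_0^kt^{\sigma'}g(t)\,\dd t\Big).
\]
This gives Corollary~\ref{cor:transfer}(1) for $b=1$, the only case used in Theorems~\ref{thm:formula} and~\ref{thm:dimension}.\qed

\subsection{Proofs of technical results}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
(1) We have $tg(2t)\le G(2t)-G(t)$. Apply Corollary~\ref{cor:transfer} with $\omega(t)=1/t$, or with $\omega(t)=\log(e+t)/t$. This gives $\bar e(t)=O(1/t)$, or $\bar e(t)=o(\log t/t)$. The claims follow because $a_k=\big(T_k^{-1}\int_0^{T_k}\sqrt{\bar e}\,\big)^2$.

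(2) As in (1), $g(t)\lesssim1/t$. For a large fixed $\lambda$ we also have $\lambda tg(t)\ge G(\lambda t)-G(t)\ge c\log\lambda-C\ge1$. Hence $g(t)\asymp1/t$, and Corollary~\ref{cor:transfer} applies.

(3) By~\eqref{eq:three}, $G(T_k)=S_k+O(T_ka_k)$. Now sum~\eqref{eq:S}. The KL terms add up to at most $e_0\sup_j\tau_j$. By Assumption~\ref{ass:fit}, replacing $D_R(m^\ast,m_j)$ by $e_j$ changes the sum by at most $C\sum_j\tau_je_j^{1+\eta}$. By~\eqref{eq:sandwich}, $e_j\le G(T_j)/T_j$. The function $G(t)/t$ is nonincreasing and bounded by $e_0$, so
\[
\sum_j\tau_je_j^{1+\eta}\le\int_0^\infty\big(G(t)/t\big)^{1+\eta}\,\dd t<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We first show that
\begin{equation}\label{eq:packing}
\int_{\T^d}r(\theta)^{-2\beta}\,\dd\theta\lesssim t,
\end{equation}
which is the first claim. Call a dyadic cube $Q$ of side $s_Q$ \emph{heavy} if $t\,s_Q^\gamma\,\rho^\ast(Q)\ge3^{-d}$. There are finitely many heavy cubes. Each contains a minimal heavy cube, and the minimal ones are disjoint. The sum of $s^{-\gamma}$ over the sides of a cube $Q$ and its ancestors is $O(s_Q^{-\gamma})$. Hence
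\[
\sum_{Q\text{ heavy}}s_Q^{-\gamma}\lesssim\sum_{Q\text{ minimal}}s_Q^{-\gamma}\le3^dt\sum_{Q\text{ minimal}}\rho^\ast(Q)\le3^dt .
\]
Let $s\le1$ be dyadic and suppose $r(\theta)<s$. Then $\rho^\ast(B(\theta,s))\ge1/(ts^\gamma)$, so one of the at most $3^d$ dyadic cubes of side $s$ that meet this ball is heavy. The volume of $\{r<s\}$ is therefore at most $(3s)^d$ times the number of heavy cubes of side $s$. Summing over the sets $\{s/2\le r<s\}$, and using $2\beta-d=\gamma$, proves~\eqref{eq:packing}.

Next we smooth $u_t$. With the partition of unity from (F1), put $u=\sum_i\zeta_iu_t(\theta_i)$. On the support of $\zeta_i$ we have $r\asymp r(\theta_i)$. Hence $|u-u_t|\le C$, and $|\nabla^ju|\lesssim r^{-j}$ for each $j\ge1$.

Fix an integer $N>\beta$, and let $\partial_z^N$ denote the $N$-th order finite difference with increment $z$. By Parseval's identity and scaling,
\begin{equation}\label{eq:diff}
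\sum_\xi|\xi|^{2\beta}|\widehat u(\xi)|^2=c\int_{\T^d}\int_{\R^d}\frac{|\partial_z^Nu(\theta)|^2}{|z|^{d+2\beta}}\,\dd z\,\dd\theta .
\end{equation}
If $|z|\le r(\theta)/(2N)$, then $|\partial_z^Nu(\theta)|\lesssim(|z|/r(\theta))^N$. This region contributes $O(\int r^{-2\beta})$.

If $|z|>r(\theta)/(2N)$, then $r(\theta+jz)\le3N|z|$ for $0\le j\le N$. Finite differences annihilate constants, so
\[
|\partial_z^Nu(\theta)|\lesssim\sum_{j=0}^N\Big(1+\log\frac{3N|z|}{r(\theta+jz)}\Big).
\]
Translate $\theta$ in each term. This region then contributes at most a constant times
\[
\int_{\T^d}\int_{3N|z|\ge r(\theta)}\Big(1+\log\frac{3N|z|}{r(\theta)}\Big)^2\frac{\dd z}{|z|^{d+2\beta}}\,\dd\theta\lesssim\int_{\T^d}r^{-2\beta}\,\dd\theta .
\]
By~\eqref{eq:packing}, the quantity~\eqref{eq:diff} is $O(t)$. Since $\rho-\rho^\ast$ has total mass zero, $|\int u\,\dd(\rho-\rho^\ast)|\lesssim\sqrt t\,\|\rho-\rho^\ast\|_{-\beta}$. The second claim follows from $|u-u_t|\le C$.
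\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $\varphi_{s(\theta)}(\cdot-\theta)$ is supported in $B(\theta,r(\theta)/8)$. Since $r$ is $1$-Lipschitz,
\begin{equation}\label{eq:swap}
|x-\theta|\le r(\theta)/8\quad\Longrightarrow\quad r(x)\asymp r(\theta)\ \text{ and }\ \theta\in B(x,r(x)/2).
\end{equation}
With~\eqref{eq:rprops}, this gives $\nu_t(x)\lesssim r(x)^{-d}\rho^\ast(B(x,r(x)/2))\lesssim e^{u_t(x)}$. It also gives $\int u_t\,\dd\nu_t\le I(t)+C$. The first claim follows.

For the second, let $f$ be smooth. For dyadic $s\le1/16$ put $f_s=f*(\psi_s-\psi_{s/2})$, and let $Df=\sup_ss^{-\beta}|f_s|$. We claim that $\|Df\|_{L^2}\lesssim\|f\|_{H^\beta}$. If $\beta<2$, then, because $\psi$ is even,
\[
\|Df\|_{L^2}^2\le\sum_ss^{-2\beta}\|f_s\|_{L^2}^2
\lesssim\sum_\xi|\widehat f(\xi)|^2\sum_ss^{-2\beta}\min\{1,(s|\xi|)^4\}\lesssim\|f\|_{H^\beta}^2 .
\]
If $\beta=2$, Taylor's formula bounds $Df$ by a constant times the Hardy--Littlewood maximal function of $|\nabla^2f|$. The claim then follows from the maximal inequality in $L^2$.

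Since $\varphi_s-\varphi_{s/2}=(\psi_s-\psi_{s/2})*(\psi_s+\psi_{s/2})$, the Cauchy--Schwarz inequality gives
\[
|f*\varphi_s(\theta)-f*\varphi_{s/2}(\theta)|\lesssim s^{-d/2}\|f_s\|_{L^2(B(\theta,s))}\le s^{\gamma/2}\|Df\|_{L^2(B(\theta,s))} .
\]
Summing over dyadic $s\le s(\theta)$, we get
\[
|f*\varphi_{s(\theta)}(\theta)-f(\theta)|^2\lesssim r(\theta)^\gamma\int_{B(\theta,r(\theta)/8)}(Df)^2 .
\]
Integrate against $\rho^\ast$. By Jensen's inequality, Fubini's theorem, \eqref{eq:swap} and~\eqref{eq:rprops},
\[
\Big|\int f\,\dd(\nu_t-\rho^\ast)\Big|^2
\lesssim\int Df(x)^2\,r(x)^\gamma\,\rho^\ast\big(B(x,r(x)/2)\big)\,\dd x
\lesssim\frac{\|f\|_{H^\beta}^2}t .
\]
Duality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The first bound holds because $\varphi_h$ is $O(h^{-d})$ and is supported in $B(0,2h)$. For a small fixed $c>0$, the Fourier coefficients of $\varphi_{c2^{-j}}$ are at least $1/2$ on $|\xi|\le2^j$. Therefore
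\[
\sum_{|\xi|\le2^j}|\widehat\mu(\xi)|^2\lesssim\|\mu*\varphi_{c2^{-j}}\|_{L^2}^2\le\|\mu*\varphi_{c2^{-j}}\|_\infty\lesssim A\,2^{j(d-a)} .
\]
Since $|1-\widehat\varphi_h(\xi)|\lesssim\min\{1,h^2|\xi|^2\}$, we obtain
\[
\|\mu*\varphi_h-\mu\|_{-\beta}^2\lesssim A\sum_{j\ge0}2^{-j(\gamma+a)}\min\{1,(2^jh)^4\}\lesssim Ah^{\min\{\gamma+a,\,4\}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thick}]
Let $\deg P\le N$ and $\max_{[0,1]^d}|P|=1$. By (F3), $\mu(|P|\le s^N)\lesssim As^\delta$. This is at most $1/2$ for $s=cA^{-1/\delta}$ with $c$ small. Hence $\int|P|\,\dd\mu\ge s^N/2$.

If $\int P\,\dd\mu>0$, it follows that $\max P\ge\int P_+\,\dd\mu\ge s^N/4$. The Lipschitz constant of $P$ is at most $C_{d,N}$, so $\int_{[0,1]^d}P_+\,\dd x\gtrsim s^{N(d+1)}$. Since $\int P\,\dd\mu\le1$, we conclude that
\[
\int P\,\dd\mu\le A'\int_{[0,1]^d}P_+\,\dd x,\qquad A'=C_{d,N,\delta}\,A^{N(d+1)/\delta}.
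\]
This inequality is trivial when $\int P\,\dd\mu\le0$. By homogeneity it holds for every $P$ of degree at most $N$.

The right side is the support function of the compact convex set formed by the moment vectors of all functions $\nu$ on $[0,1]^d$ with $0\le\nu\le A'$. By the separation theorem, the moment vector of $\mu$ lies in that set. The corresponding $\nu$ is a probability density, because its moment of degree zero equals $1$.
\end{proof}

\end{document}
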